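# Near-Optimal Algorithms and Estimators for Summarizing Traffic with Two Levels of Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A router that measures traffic has a small fast memory, which it can touch on every packet, and a large slow memory, to which it can only occasionally transfer a record. Sketches rely on the first resource and packet sampling on the second. We ask how accurate a summary can be when it has both: $S$ words of fast memory and a write-only log of $T\ge S$ words.

We answer this for every profile of flow sizes, under worst-case packet order and up to polylogarithmic factors in $S$ and $T$. Cap all sizes $w_i$ at the noise level of a CountSketch with $S$ counters. Then a flow of capped size $x$ can be estimated without bias and with variance at most
$$V(x)=\sum_i\min\{w_i^2/S,\ x\,w_i/T\}.$$
Each competing flow thus costs the smaller of what it would cost a sketch and what it would cost a packet sampler. Whenever $x\le V(x)\le x^2$, we prove a matching lower bound on the mean squared error of all algorithms and estimators, for single flows and for subpopulations. For a single flow with $V(x)>x^2$, the optimal mean squared error is of order $x^2$.

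The two resources together can be polynomially stronger than either alone. For Pareto flow sizes with exponent $1<\alpha<2$, the number of top flows that can be measured is $S^{\alpha-1}T^{2-\alpha}$, up to logarithmic factors, provided that these flows have at least $T/S$ packets each.

**Keywords:** NetFlow, sample-and-hold, sketches, subpopulation queries, memory hierarchy, lower bounds.

## 1. INTRODUCTION

Traffic summaries are used to estimate the number of packets in a flow, or in a subpopulation of flows, that is specified after the measurement period. Two kinds of memory are available for building them. Fast memory keeps up with the packet stream but is small. Slow memory is plentiful, but only a limited number of records can be transferred to it.

The standard methods each depend on one of the two. Sampled NetFlow needs almost no fast memory. If it records $T$ out of $W$ packets, it estimates a flow of size $x$ with variance about $xW/T$. Its weakness is the mass of very small flows, which take most of the samples. CountSketch [6] works entirely in fast memory, and its variance is the sum of the squared flow sizes, excluding the largest, divided by the number of counters. Small flows hardly affect it, but medium flows do.

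Cohen, Duffield, Kaplan, Lund, and Thorup [7] argued that the resources for active counting and for intermediate storage should be treated separately. Their step-counting algorithms move partial counts from fast to slow memory, and they derived unbiased estimators that turn these counts into lower variance on every stream. This leaves open how much accuracy the slow memory can buy. Their algorithms report only the flows that are still in fast memory at the end, and they give no lower bound.

### Overview

We determine the best possible accuracy, up to polylogarithmic factors in the two resources.

*The variance formula.* Running a sketch and a sampler side by side achieves the smaller of two variances, each of which is a sum over the competing flows. We show that the minimum can be moved inside the sum (Theorem 5.1). The adjusted weights that achieve this are nonnegative and unbiased, have no positive covariances, and add up to the exact number of packets. The router needs no knowledge of the traffic. It produces logarithmically many weight assignments, and the right one depends on the size of the queried flows. A second estimator, which is biased, makes this choice by itself (Theorem 5.4).

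*The algorithm.* Every packet starts a counter for its flow, as a sampled packet does in sample-and-hold. A counter competes for space only with counters of similar value. Counters of small flows therefore cannot push out a counter that has already grown. Transfers to slow memory are sampled among the counters that reach a given value, so the fast memory acts as an unbiased filter in front of the sampler.

*The lower bound.* The formula is tight for each profile of flow sizes separately, even against biased estimators and algorithms designed for that profile (Theorem 6.1). A profile is an upper bound on the sorted flow sizes, and the adversary chooses the keys and the packet order. The bound requires the variance to be at least the capped flow size. Some such condition is needed, since a long enough log records the stream exactly. The proof uses two families of background flows. One keeps the fast memory from learning which key matters. The other keeps the log from recording when that key is active.

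*Heavy-tailed traffic.* For Pareto sizes with exponent $1<\alpha<2$, the $r$th largest flow has relative variance of order $r/(S^{\alpha-1}T^{2-\alpha})$, provided that $r\ge S$ and the flow has at least $T/S$ packets (Section 7). Fast memory alone resolves only about $S$ flows, and the relative variance of packet sampling grows polynomially with the total number of flows.

Our results are asymptotic. We have not optimized constants or logarithmic factors.

## 2. RELATED WORK

Sample-and-hold is due to Gibbons and Matias [13] and Estan and Varghese [12]. Unbiased summaries of unaggregated streams were developed in [7, 8, 23], and variance-optimal summaries of aggregated data in [9]. The guarantees in these works depend on a single size parameter. Counter architectures with two levels of memory [22] count exactly and keep fast state for every counter. Flow slices [18] control processing, memory and reporting separately, and sketch-guided sampling [19] uses a sketch to set sampling rates. We know of no matching lower bounds for such designs.

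Distributed frequency estimation is closely related, because a stream can be cut into $T/S$ pieces that are treated as sites. The bounds of Huang, Yi, Liu, and Chen [15] and Woodruff and Zhang [24] correspond to a worst-case error of $W/\sqrt{ST}$. This is the value of our formula for $S$ equal flows, and we do not claim that case as new. Distributed $\ell_p$ heavy hitters are studied in [14]. In these models a site has unlimited memory for its own data. Jayaram, Woodruff, and Zhou [16] minimize the number of changes to the entire memory, whereas changes to our fast memory are free. Larsen, Nelson, and Nguyen [20] bound the update time of nonadaptive turnstile algorithms.

Several ingredients of our algorithm are known. Counting the occurrences that follow a sampled position goes back to [1]. Finding heavy items by repeatedly dropping sampled counters that grow too slowly appears in [3, 4, 16]. Our queues resemble exponential histograms [10], and the random merging of two weights is standard [11, 23]. The new parts are the unbiased combination of these ideas with a log, and its variance analysis.

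Lemma 8.2 is a Poisson form of the information argument for multiparty disjointness [2, 5, 17] and the needle problem [21]. Deriving an error bound from many independent bits that remain undetermined is also the approach of [24].

## 3. MODEL

A stream has at most $m\ge2$ packets. Each carries a flow key from a universe of size $U$, where $m^3\le U\le m^{O(1)}$. We write $|f|$ for the number of packets with key $f$. A word has $O(\log m)$ bits, $\lambda=\lceil\log_2m\rceil+3$, and $S,T$ are integers with $1\le S\le T\le m$.

An algorithm has a *state* and a write-only *log*. On each packet, the next state and the bits appended to the log are determined by the current state, the key, and a read-only random string. The limits on state and log must hold on every input; a packet counter suffices to stop after $m$ packets. An estimator sees the query, the final state, the log and the random string.

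A *profile* is a sequence $w_1\ge w_2\ge\cdots$ of positive integers with sum at most $m$. We assume that it has at least $S$ entries, since otherwise all flows can be counted exactly. Let $n(v)$ be the number of entries that are at least $v$. A stream *fits* $w$ if, for every $v\ge1$, it has at most $n(v)$ flows of size at least $v$.

Let $\tau\in[1,m]$ be the largest solution of
$$\sum_i\min\{w_i,\tau\}^2=S\tau^2 .$$
By maximality, fewer than $S$ entries exceed $\tau$. Write $\bar x=\min\{x,\tau\}$, and define
$$V(x)=\sum_i\min\left\{\frac{\bar w_i^2}{S},\ \frac{\bar x\,\bar w_i}{T}\right\}.\tag{1}$$
Each term is at least $\bar w_i^2\bar x/(\tau T)$. Hence, for $x\ge1$,
$$V(x)\ \ge\ \bar x\,S\tau/T\ \ge\ 1/m.\tag{2}$$

## 4. SKETCHING ALGORITHM

The algorithm has three stages, which use independent randomness. It depends only on $S$, $T$, $m$ and $U$.

### Holding

The first stage counts the largest flows exactly, from the time they are detected. It uses the following guarantee of CountSketch [6]. With $O(S\log m)$ words, for any fixed stream and key, the estimate is within $\sqrt{F/S}$ of the true count with probability at least $1-m^{-9}$. Here $F$ is the sum of the squared sizes of all but the $S$ largest flows.

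We keep lists numbered $0,\dots,\lambda-1$, each with room for $S$ flows. On a packet of $f$ we update the CountSketch. If $f$ is on no list, and its estimate is at least $2^j$ for some list $j$ that has room, we add $f$ to one such list, permanently. If $f$ is now on a list, we increment its counter $\mathrm{hold}(f)$. Otherwise we pass the packet to the next stage. Let $y_f=|f|-\mathrm{hold}(f)$ be the number of packets of $f$ that are passed on.

**LEMMA 4.1.** *If the stream fits $w$, then with probability at least $1-m^{-8}$ every flow has $y_f\le\min\{|f|,5\tau\}$.*

PROOF. Every prefix has $F\le S\tau^2$. So, with the stated probability, all estimates that we consult are within $\tau$ of the truth. Choose $j$ with $2\tau<2^j\le4\tau$. Only flows larger than $\tau$ enter list $j$, so it never fills. A flow whose count reaches $5\tau$ has estimate at least $2^j$, and is therefore on a list. □

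### The cascade

Let $k=2000S+1$. Each packet that reaches this stage creates a *ticket*, which consists of its key, a *count* and a *weight*. The count and weight are initially 1. The count grows by one with each later packet of the same flow. The *level* of a ticket is $\lfloor\log_2(\text{count})\rfloor$. Tickets of level $j$ and weight $2^i$ are stored in a queue $Q_{j,i}$, in order of insertion.

When an insertion brings $Q_{j,i}$ to $k+2$ tickets, the queue *overflows*. Its two oldest tickets are removed, and a fair coin selects one to be discarded. The other has its weight doubled and is inserted into $Q_{j,i+1}$, which may overflow in turn.

A packet of flow $f$ is processed as follows.

1. Increment the counts of all tickets of $f$. Remove from their queues those whose level has changed.
2. Insert each removed ticket into the queue for its new level and its weight.
3. Insert the new ticket into $Q_{0,0}$.

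The tickets of a flow have distinct counts. So at most one ticket enters each level per packet, and at most one enters each queue. Overflows preserve the total weight of a level. Hence the total weight that ever enters a level is at most $m$.

### Exporters

Let $t=2000T$. For each level $s<\lambda$, an *exporter* receives a copy of the key and weight of every ticket that enters level $s$. It stores the total weight $C_s$ received so far, including the current ticket, and at most one *pending* record.

If the incoming weight is at least $C_s/t$, the exporter writes the record to the log, tagged with $s$. Otherwise it merges the record with the pending one, if there is one. The weights are added, and one of the two keys is kept with probability proportional to its weight. The result is written to the log if its weight is at least $C_s/t$, and is left pending otherwise.

**LEMMA 4.2.** *On every execution the algorithm uses $O(S\lambda^2)$ words of state and $O(T\lambda^2)$ words of log.*

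PROOF. There are at most $\lambda^2$ queues, each with $O(S)$ tickets. The rest of the state takes $O(S\lambda)$ words. Let $W_r$ be the total weight of the first $r$ records written by one exporter. Record $r$ has weight at least $C_s/t\ge W_r/t$, so $W_{r-1}\le(1-1/t)W_r$. Since $1\le W_1$ and $W_r\le m$, we get $r\le1+t\ln m$. □

## 5. ADJUSTED WEIGHTS

Let $R_s(f)$ be the total weight with key $f$ among the records of exporter $s$, written or pending, and among the final tickets of levels below $s$. The *adjusted weight at level $s$* is
$$A_s(f)=\mathrm{hold}(f)+R_s(f).$$
For flows of size about $z$ we use the level
$$s(z)=\big\lfloor\log_2\max\{1,\,zS/T\}\big\rfloor .$$

**THEOREM 5.1.** *For every stream and level $s$, the weights $A_s(f)$ are nonnegative and unbiased, have no positive covariances, and sum to the number of packets. If the stream fits $w$, $x\ge1$, and $s=s(\bar x)$, then*
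$$\mathrm{VAR}(A_s(f))\le V(x)\qquad\text{whenever } |f|\le x .$$
*A subpopulation of $q$ such flows is therefore estimated with variance at most $qV(x)$.*

The theorem rests on the following lemma, whose proof is in Section 8.1.

**LEMMA 5.2.** *Fix the outcome of the holding stage, and let $M_j=\sum_{h:\,y_h\ge2^j}y_h$. Then $E[R_s(f)]=y_f$, the variables $R_s(f)$ of distinct flows have no positive covariances, and*
$$\mathrm{VAR}(R_s(f))\le\frac4{k-1}\sum_{j<s}2^jM_j+\frac{2y_fM_s}{t}.$$

### 5.1 Choice of the level

Raising $s$ moves flows from the second term of this bound to the first. Define
$$\Phi(x)=\sum_h\min\{y_h^2/S,\ x\,y_h/T\}.$$

**LEMMA 5.3.** *Fix the outcome of the holding stage. If $y_f\le5x$ and $x/2\le z\le\min\{4x,m\}$, then $\mathrm{VAR}(R_{s(z)}(f))\le0.036\,\Phi(x)$.*

PROOF. Put $s=s(z)$ and $g=xS/T$, so that $S\Phi(x)=\sum_hy_h\min\{y_h,g\}$. The first term in Lemma 5.2 vanishes if $s=0$. Otherwise $2^s\le4g$, and
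$$\sum_{j<s}2^jM_j\le2\sum_hy_h\min\{y_h,2^s\}\le8S\Phi(x).$$
In both cases $2^s>g/4$, so $gM_s\le4S\Phi(x)$ and $y_fM_s\le20T\Phi(x)$. The variance is at most $(32+40)\Phi(x)/2000$. □

PROOF OF THEOREM 5.1. The first sentence holds conditionally on the holding stage, by Lemma 5.2 and the conservation of weight. The conditional mean of $A_s(f)$ is always $|f|$, so the unconditional variances and covariances are averages of the conditional ones.

On the event of Lemma 4.1 we have $y_f\le5\bar x$ and $\Phi(\bar x)\le25V(x)$. Lemma 5.3 then gives variance at most $0.9V(x)$. All adjusted weights lie in $[0,m]$, so the complementary event contributes at most $m^{-6}$. By (2) this is less than $0.1V(x)$. □

### 5.2 An estimator that needs no size bound

**THEOREM 5.4.** *There are an algorithm with $O(S\lambda^3)$ words of state and $O(T\lambda^3)$ words of log, and an estimator $\hat A$, neither depending on $w$ or $x$, such that for every stream that fits $w$, every $x\ge1$, and every $f$ with $|f|\le x$,*
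$$E\big[(\hat A(f)-|f|)^2\big]=O\big(\min\{\bar x^2,V(x)\}\big).$$

PROOF. After a common holding stage, run a main copy and $O(\lambda)$ independent pilot copies of the cascade and its exporters. Let $z$ be the maximum, over $s$, of the median of the pilot values of $R_s(f)$. Using the main copy, set
$$\hat A(f)=\mathrm{hold}(f)+\min\{R_{s(z)}(f),\,2z\}.$$

Condition on the holding stage and put $y=y_f$. The estimate is exact if $y=0$, so let $y\ge1$. By Markov's inequality a pilot value exceeds $4y$ with probability at most $1/4$. Hence $z\le4y$ except with probability $m^{-8}$, and the error is then at most $8y$.

Suppose that $\Phi(y)\le y^2$. By Lemma 5.3 and Chebyshev's inequality, a pilot value at level $s(y)$ is below $y/2$ with probability less than $1/4$. Hence $z\ge y/2$ except with probability $m^{-8}$. When $y/2\le z\le4y$, truncating at $2z\ge y$ does not increase the error, and Lemma 5.3 bounds its mean square by $\Phi(y)$.

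Apart from the exceptional events, the mean squared error is thus at most $64\min\{y^2,\Phi(y)\}$. On the event of Lemma 4.1 this is at most $1600\min\{\bar x^2,V(x)\}$. The exceptional events contribute $O(m^{-6})$, which is absorbed by (2). □

## 6. LOWER BOUND

**THEOREM 6.1.** *There are absolute constants $C,c>0$ for which the following holds. Let $S\ge C\lambda$, let $w$ be a profile, let $x\ge1$ satisfy $V(x)\ge\bar x$, and let $q$ be an integer with $1\le q\le n(x)$. Consider any algorithm with at most $S/(C\lambda)$ bits of state and $T/(C\lambda)$ bits of log, and any estimator. Both may depend on $w$, $x$ and $q$.*

*Then there are a stream that fits $w$ and a set $J$ of at most $q$ keys, each with at most $x$ packets, such that the estimate of $\sum_{f\in J}|f|$ has mean squared error at least*
$$c\,q\,\min\{\bar x^2,V(x)\}.$$

The proof is in Section 8.3. By (2), the condition $V(x)\ge\bar x$ holds for all $x\ge1$ as soon as $\tau\ge T/S$.

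For single flows, Theorem 6.1 matches Theorem 5.4. For subpopulations, it matches Theorem 5.1 when $V(x)\le\bar x^2$, that is, when the flows are large enough to be detected individually. In that range, requiring unbiased and nonnegative estimates costs at most polylogarithmic factors in the resources.

## 7. PARETO FLOW SIZES

Fix $1<\alpha<2$, and let $w_i=\lfloor(N/i)^{1/\alpha}\rfloor$ for $1\le i\le N$. Put
$$k^*=S^{\alpha-1}T^{2-\alpha}.$$
Constants in this section may depend on $\alpha$.

**COROLLARY 7.1.** *Let $r\ge S$ and $x=w_r\ge T/S$. Then $\bar x=x$, $V(x)\ge x$, and $V(x)/x^2=\Theta(r/k^*)$.*

PROOF. We have $x\le w_S\le\tau$, so the first two claims follow, using (2). Let $g=xS/T\in[1,x]$, so that $SV(x)=\sum_i\bar w_i\min\{\bar w_i,g\}$. This sum is at least $n(g)g^2$, and $n(g)\ge N/(8g^\alpha)$.

For the other direction, group the entries by powers of two and use $n(v)\le N/v^\alpha$. The groups below and above $g$ give two geometric series, each with sum $O(Ng^{2-\alpha})$. Thus $V(x)=\Theta(Ng^{2-\alpha}/S)$. Finally, substitute $N=\Theta(rx^\alpha)$. □

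For comparison, sampling $T$ packets at a rate of at most $1/2$ has variance $\Theta(xN/T)$. This is larger than $V(x)$ by a factor of order $(xS/T)^{\alpha-1}$.

The limit $k^*$ does not depend on the log being write-only. The next statement, proved in Section 8.4, also covers a random-access slow memory, whose writes can be recorded as a log of addresses and values.

**THEOREM 7.2.** *Let $r\ge k^*$ and $x=w_r\ge T/S$. Under the resource limits of Theorem 6.1, the worst-case mean squared error for a single flow of size at most $x$ is $\Omega(x^2)$, even if the algorithm may read its log at no cost.*

## 8. DEFERRED PROOFS

### 8.1 Variance of the cascade

We prove Lemma 5.2. Only packets that reach the cascade are considered.

Regard a discarded ticket as having weight zero, and continue to update its count. The times at which a ticket enters and leaves each level are then determined by the stream. Let $E_j$ be the set of tickets that enter level $j$. Then $|E_j|\le M_j$.

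Let $a_c$ be the current weight of ticket $c$, taken to be 1 before $c$ is created. It is a martingale with mean 1. For $c\ne d$, the product $a_ca_d$ is a supermartingale: an overflow that involves one of the two tickets preserves its mean, and one that involves both makes it zero. Conditioning on the earlier of two fixed times $\theta,\theta'$ gives
$$E[a_c(\theta)\,a_d(\theta')]\le1\qquad(c\ne d).\tag{3}$$

Let $a_{d,j}$ be the weight with which $d$ enters level $j$. Let $N_j(c)$ be the set of tickets that enter level $j$ after $c$ does, while $c$ is at that level. This set is not random.

**LEMMA 8.1.** *If the weight of $c$ is doubled from $2^i$ at level $j$, then $(k-1)2^i\le\sum_{d\in N_j(c)}a_{d,j}$.*

PROOF. Consider the packets that follow the one on which $c$ entered $Q_{j,i}$, up to and including the one on which its weight is doubled. Let $I_h$ be the weight inserted into $Q_{j,h}$ during these packets, and let $D_h$ be the part of it that comes directly from outside level $j$. Since $c$ ends up among the two oldest of $k+2$ tickets, $I_i\ge k2^i$.

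A queue starts this interval with at most $k+1$ tickets and has $k$ after each overflow. So the number of tickets it loses through overflows is at most one more than the number it receives. Thus $I_0=D_0$ and $I_{h+1}\le D_{h+1}+I_h+2^h$. Summing gives $k2^i\le\sum_hD_h+2^i$. Every ticket counted in $\sum_hD_h$ belongs to $N_j(c)$. □

Fix $s$. Let $\omega_c=a_{c,s}$ for $c\in E_s$, and let $\omega_c$ be the final weight of $c$ otherwise. Applying Lemma 8.1 to the last doubling below level $s$, if there is one, gives
$$\omega_c\le1+\frac2{k-1}\sum_{j<s}\ \sum_{d\in N_j(c)}a_{d,j}.$$
Multiply by $\omega_c$, take expectations and use (3). This yields
$$\mathrm{VAR}(\omega_c)\le\frac2{k-1}\sum_{j<s}|N_j(c)|.$$
At most $2^j$ tickets of $f$ are at level $j$ at any time. So each $d\in E_j$ lies in $N_j(c)$ for at most $2^j$ tickets $c$ of $f$, and
$$\sum_{c\in f}\mathrm{VAR}(\omega_c)\le\frac2{k-1}\sum_{j<s}2^jM_j.\tag{4}$$

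Now consider exporter $s$. In each merge, assign the whole weight to the ticket whose key is kept. Let $\omega'_c$ be the resulting final weight for $c\in E_s$, and let $\omega'_c=\omega_c$ otherwise. Then $R_s(f)=\sum_{c\in f}\omega'_c$.

Given the run of the cascade, the same martingale argument shows that $\omega'_c$ has mean $\omega_c$, and that $\omega'_c\omega'_d$ has mean at most $\omega_c\omega_d$ for $c\ne d$. With (3), this proves unbiasedness and rules out positive covariances between tickets, and hence between flows.

A merge combines two weights that are both below $C_s/t$. So $\omega'_c\le\omega_c+2C_s/t$, where $C_s=\sum_{d\in E_s}\omega_d$ now denotes the final total. For $c\in E_s$ it follows that
$$E[\omega_c'^2]\le E[\omega_c^2]+\frac2tE[\omega_cC_s]\le E[\omega_c^2]+\frac2t\big(E[\omega_c^2]+|E_s|-1\big).$$
Therefore $\mathrm{VAR}(\omega'_c)\le2\,\mathrm{VAR}(\omega_c)+2M_s/t$ for every $c$. Summing over the $y_f$ tickets of $f$ and using (4) completes the proof. □

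### 8.2 Planting a key

Entropies and divergences are in nats.

Consider a process with finitely many *segments*. Segment $r$ contains a Poisson number of flows, with mean at least $K$. These flows have independent uniform keys and independent behaviors drawn from a law $\nu_r$. The segment produces a discrete output $O_r$, which is a function of the earlier outputs $O_{<r}$, the multiset of its flows, and further independent randomness. Different segments use independent randomness.

Let $\xi$ be an independent uniform key. In the *planted* process, each segment in a prescribed set receives one more flow, with key $\xi$ and an independent behavior drawn from $\nu_r$.

**LEMMA 8.2.** *If $\sum_rH(O_r\mid O_{<r})\le h$ in the original process, then planting changes the law of $(\xi,O_1,O_2,\dots)$ by at most $3(h/K)^{1/3}$ in total variation.*

PROOF. Fix $r$ and the earlier outputs. The numbers $N_a$ of flows with key $a$ are independent Poisson variables with a common mean $\mu\ge K/U$. The law of $N_a+1$ has density $N_a/\mu$ with respect to the law of $N_a$. So planting $a$ multiplies the law of $O_r$ by $\rho_a/\mu$, where $\rho_a=E[N_a\mid O_r]$. The divergence of the planted law from the original is
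$$D_r(a)=\mu^{-1}E[\rho_a\ln(\rho_a/\mu)].$$
Any distribution with mean $\rho$ has divergence at least $\rho\ln(\rho/\mu)-\rho+\mu$ from the Poisson law with mean $\mu$. Hence $\mu D_r(a)\le I(N_a;O_r)$. By independence, these informations sum to at most the entropy of $O_r$ for the fixed history.

Set $D_r=0$ for segments in which nothing is planted. Let $\mathcal P$ and $\mathcal Q$ be the original and planted laws. Under $\mathcal P$ the key $\xi$ is independent of the outputs, so $E_{\mathcal P}\sum_rD_r(\xi)\le h/K$.

Put $\eta=(h/K)^{2/3}$. Let $\mathcal Q'$ follow the planted process as long as the running sum of $D_r(\xi)$, including the current segment, is at most $\eta$, and follow the original process afterwards. By the chain rule, its divergence from $\mathcal P$ is at most $\eta$. Pinsker's inequality gives $\mathrm{TV}(\mathcal P,\mathcal Q')\le\sqrt{\eta/2}$.

The processes $\mathcal Q$ and $\mathcal Q'$ can be coupled to agree unless the sum exceeds $\eta$. By Markov's inequality under $\mathcal P$, this event has $\mathcal Q'$-probability at most $h/(K\eta)+\sqrt{\eta/2}$. The total distance is at most $(1+\sqrt2)(h/K)^{1/3}$. □

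### 8.3 Proof of the lower bound

Let $\Lambda$ be a sufficiently large absolute constant. Put $C=32\Lambda$, $\sigma=S/(C\lambda)\ge1$ and $\beta=T/(C\lambda)$. We construct a distribution over streams and queries, so we may fix the random string of the algorithm and estimator.

Let $e^2=\min\{\bar x^2,V(x)\}\ge\bar x$. Let $X$ and $u$ be the largest powers of two that do not exceed $\bar x$ and $e^2/\bar x$, respectively. Then $1\le u\le X$, $u\bar x\le V(x)$, and $uX\ge e^2/4$.

**LEMMA 8.3.** *There is a power of two $v\ge1$ such that $n=n(v)$ satisfies*
$$nv^2\ge\Lambda\sigma uX,\qquad nv\ge\Lambda\beta u,\qquad nv\ge\Lambda\sigma\max\{v,X\}.\tag{5}$$
*If $v\le X$, there is also a power of two $v_1\in[v,X]$ such that $n_1=n(v_1)$ satisfies*
$$n_1v_1^2\ge\Lambda\sigma X^2.\tag{6}$$

PROOF. Group the numbers $\bar w_i$ into at most $\lambda$ ranges $[v,2v)$, where $v\le\tau$ is a power of two. Call such a $v$ *eligible* if $n(v)v^2\ge SuX/(4\lambda)$.

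The group that contributes most to $V(x)\ge u\bar x$ is eligible and has $n(v)v\ge Tu/(2\lambda)$. The group $v_0$ that contributes most to $\sum_i\bar w_i^2=S\tau^2$ has $n(v_0)v_0^2\ge S\tau^2/(4\lambda)$. So it is eligible too, and $n(v_0)v_0\ge S\tau/(4\lambda)$. Choose an eligible $v$ that maximizes $n(v)v$. Since $\tau\ge\max\{v,X\}$, all of (5) follows.

Let $v'=\max\{v,v_0\}$. The choice of $v$ gives $n(v')v'^2\ge S\tau^2/(4\lambda)$, and hence also $n(v')\ge S/(4\lambda)$. So $v_1=\min\{v',X\}$ satisfies (6). □

In particular $n\ge\Lambda$, and $n_1\ge\Lambda$ when it is defined.

*The hard distribution.* Time consists of $L=\max\{v,X\}$ rounds. A flow sends at most one packet per round, and the packets of a round arrive sorted by key. For a power of two $d\le L$, the *$d$-intervals* are the $L/d$ consecutive groups of $d$ rounds. We call the $u$-intervals *blocks*. We call the $\ell$-intervals *periods*, where $\ell=\min\{X,\max\{u,v\}\}$.

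A *random flow with life $I$* has a uniform key. For each period that meets $I$, a fair coin decides whether it is *awake*. For each block that meets $I$, a fair coin decides whether it is *on*. It sends a packet in every round of $I$ in which it is both awake and on. The stream consists of the following independent random flows.

- *Noise.* Each $v$-interval is the life of a Poisson number of flows with mean $K=nv/(8L)$.
- *Decoys*, present only if $v\le X$. Each $v_1$-interval is the life of a Poisson number of flows with mean $K_1=n_1v_1/(8X)$.
- *Targets.* There are $\lceil q/2\rceil$ flows, each with a uniformly random $X$-interval as its life.

The query $J$ consists of the keys of a uniformly random subset of the targets.

Call the instance *good* if it has at most $n/5$ noise flows and $n_1/5$ decoys, and all keys are distinct. The expected numbers are $n/8$ and $n_1/8$. By Chebyshev's inequality and $U\ge m^3$, the instance is good with probability $1-O(1/\Lambda)$. In a good instance, for every $a\ge1$, at most $\lceil n(a)/2\rceil+2\lfloor n(a)/5\rfloor\le n(a)$ flows have size at least $a$. So the stream fits $w$.

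*Reduction to one target.* Let $Z_\phi$ be the number of packets sent by target $\phi$. Let $\hat Z_\phi$ be the average estimate over the subsets that contain $\phi$, minus the average over those that do not. Bessel's inequality on the cube of subsets shows that, for a good instance, the average squared error over $J$ is at least $\frac14\sum_\phi(\hat Z_\phi-Z_\phi)^2$. It therefore suffices to prove, for each target,
$$E\big[(\hat Z_\phi-Z_\phi)^2\,\mathbf 1_{\text{good}}\big]\ge uX/64.\tag{7}$$
Fix one target, with key $\xi$ and size $Z$. The *background* is the stream without it. The background includes the other targets.

*The view.* The *output* of an interval consists of the bits logged during it and the state at its end. Let $O_b$ be the output of block $b$, and let $\Sigma_b$ be the state at its start. Let $\Gamma$ reveal the whole instance except for the following:

- the on-coins $z_b$ of our target;
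- all noise flows, if $v\le u$;
- the on-coins of the noise flows, if $v>u$.

The *view* consists of $\Gamma$ and all the $O_b$. It determines $\hat Z_\phi$.

Given $\Gamma$, the hidden variables of different blocks are independent. The log is write-only, so $O_b$ is a function of $\Gamma$, $\Sigma_b$ and the hidden variables of block $b$. Fixing all outputs thus imposes a separate condition on each block. Consequently the $z_b$ are independent given the view, and the conditional law of $z_b$ depends only on $(\Gamma,\Sigma_b,O_b)$.

Suppose that the target is alive and awake in block $b$. Given $\Gamma$ and $\Sigma_b$, let $d_b$ be the total variation distance between the laws of $O_b$ for $z_b=0$ and for $z_b=1$. Let $\bar d_b$ be the expectation of $d_b$, conditional on the target being alive and awake in $b$.

**LEMMA 8.4.** *The average of $\bar d_b$ over all $L/u$ blocks is $O(\Lambda^{-1/3})$.*

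PROOF. Fix a period $P$, and condition on the target being alive and awake in $P$. Let $\Sigma$ be the state at the start of $P$. Let $G$ describe the other targets, and all noise flows and decoys that are awake in $P$, with all their coins. For blocks $b$ in $P$, the value $d_b$ is a function of $(\xi,\Sigma,G)$ and of the target's on-coins in $P$, which are independent of this triple.

Define a *reference* experiment by changing only the target's packets before $P$. If $v\le X$, it sends none. If $v>X$, it behaves as a random flow throughout the time before $P$.

*Step 1: the laws of $(\xi,\Sigma,G)$ in the two experiments are within $O(\Lambda^{-1/3})$.*

Condition on $G$. By Poisson thinning, the noise flows and decoys that are asleep in $P$ form independent Poisson families with half the original means. Their behavior before $P$ is unaffected by the conditioning.

If $v>X$, the life of the target is $P$ itself, so the reference experiment adds one flow before $P$. Apply Lemma 8.2 with a single segment, the sleeping noise flows, and output $\Sigma$. The ratio of entropy to mean is at most $\sigma/(K/2)=16\sigma/n\le16/\Lambda$.

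If $v\le X$, cut the time before $P$ into $v_1$-intervals, the last of which may be incomplete. Take the states at their ends as outputs. Their total entropy is at most $\sigma X/v_1$. There are two cases.

- If $v_1\ge\ell$, the target behaves independently in different segments, and in each it behaves like a decoy. Each segment has a Poisson family of decoys outside $G$ with mean at least $K_1/2$.
- If $v_1<\ell$, then $\ell=u$ and each segment lies inside one block. Condition on the target's coins. In each segment the target is either silent or sends in every round. The decoys that send in every round of a segment form a Poisson family with mean $K_1/4$.

In both cases the real experiment is a planted version of the reference experiment. By (6), the ratio in Lemma 8.2 is at most $32\sigma X^2/(n_1v_1^2)\le32/\Lambda$.

*Step 2: in the reference experiment the average of $E[d_b]$ is $O(\Lambda^{-1/3})$.*

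Let $\beta_b$ be the expected number of bits logged in block $b$ when the algorithm runs on the background alone. Then $\sum_b\beta_b\le\beta$, so the average of $\beta_b$ is at most $\beta u/L$. There is a prefix-free code that uses $2p+1$ bits for each string of length $p$. So an output with $p$ logged bits in expectation has entropy at most $2\sigma+2p$.

Suppose that $v\le u$. Then $P$ is a single block $b$, and $L=X$. The state $\Sigma$ is that of the background run, and $\xi$ is independent of the background. Condition on $\Sigma$, the decoys and the other targets. Changing $z_b$ from 0 to 1 plants $\xi$ in each of the $u/v$ intervals of length $v$ in $b$. In each of them, the noise flows that send in every round form a Poisson family with mean $K/4$.

The outputs of these intervals determine $O_b$, and their expected total entropy is at most $2\sigma u/v+2\beta_b$. Averaged over blocks, the ratio in Lemma 8.2 is at most
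$$\frac4K\Big(\frac{2\sigma u}{v}+\frac{2\beta u}{X}\Big)=64\Big(\frac{\sigma uX}{nv^2}+\frac{\beta u}{nv}\Big)\le\frac{128}{\Lambda},$$
by (5). Lemma 8.2 and Jensen's inequality give the claim.

Suppose that $v>u$. Up to the end of $P$, the reference target is exactly one extra member of the family of noise flows that are awake in $P$. This family is Poisson with mean $K/2$. For a member $\psi$ in the background run, let $I_b(\psi)$ be the mutual information between its on-coin in $b$ and $O_b$, for the given values of $\Gamma$ and $\Sigma_b$. These coins are independent, so
$$E\sum_\psi I_b(\psi)\le2\sigma+2\beta_b.$$
For a Poisson family, the expected sum of a quantity over the members equals the mean size times the expected value of that quantity for an added member. This is Mecke's identity, which follows from the density $N/\mu$ used in Lemma 8.2. Hence the target has $E[I_b]\le4(\sigma+\beta_b)/K$. By (5), the average over blocks is at most
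$$32(\sigma L+\beta u)/(nv)\le64/\Lambda.$$
For a fair coin, Pinsker's inequality gives $d_b^2\le2I_b$. This proves the claim.

Since $0\le d_b\le1$, the two steps prove the lemma. □

*Completing the proof.* Let $p_0,p_1$ be the two laws of $O_b$ that define $d_b$. The expected posterior variance of $z_b$ is
$$\frac12\sum_o\frac{p_0(o)p_1(o)}{p_0(o)+p_1(o)}\ \ge\ \frac{1-d_b}4 .$$
The target is alive and awake in each block with probability $X/(2L)$, and it then sends $uz_b$ packets. For large $\Lambda$ the average in Lemma 8.4 is at most $1/2$. By conditional independence,
$$E[\mathrm{VAR}(Z\mid\text{view})]\ \ge\ u^2\cdot\frac Lu\cdot\frac X{2L}\cdot\frac18\ =\ \frac{uX}{16}.$$

It remains to discard the instances that are not good. Given the view, draw a second instance independently from the same conditional law, and let $Z'$ be the size of its target. Then $E(Z-Z')^2\ge uX/8$. Given the view, $(Z-Z')/u$ is a sum of at most $X/u$ independent symmetric variables with values in $\{-1,0,1\}$. Therefore $E(Z-Z')^4\le3(uX)^2$.

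By Cauchy–Schwarz, pairs in which either instance is not good contribute $O(uX/\sqrt\Lambda)$ to $E(Z-Z')^2$. So pairs of good instances contribute at least $uX/16$ when $\Lambda$ is large. Both instances have the same $\hat Z_\phi$, and
$$(Z-Z')^2\le2(Z-\hat Z_\phi)^2+2(Z'-\hat Z_\phi)^2.$$
This gives (7). Averaging over the random string, some good instance and some query have mean squared error at least $qe^2/2048$. Theorem 6.1 follows. □

### 8.4 Readable logs

We prove Theorem 7.2. Let $X$ and $v$ be the largest powers of two that do not exceed $x$ and $g=xS/T$, respectively, and set $u=X$. We have $n(v)\ge N/(8g^\alpha)$, $N\ge rx^\alpha$ and $r\ge k^*$. These give
$$n(v)v^2\ge Sx^2/32,\qquad n(v)v\ge Tx/32.$$
So the first two inequalities of (5) hold, and $v\le u$.

Use the construction of Section 8.3 with one target and no decoys. There is a single block, so neither Step 1 nor independence between blocks is needed. The case $v\le u$ of Step 2 uses only the two inequalities just verified. It remains valid for a readable log, because Lemma 8.2 lets each output depend on all earlier outputs. Thus (7) holds with $uX=X^2\ge x^2/4$. □

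## 9. CONCLUSION

With a small fast memory and a write-only log, each competing flow can be handled by whichever resource handles it more cheaply. For every profile of flow sizes, and within the range of Theorem 6.1, the resulting accuracy for single flows and for subpopulations of detectable flows is optimal, up to polylogarithmic factors in the resources.

Three questions remain open. The first is the exact logarithmic overhead. The second is the optimal error for subpopulations of flows that are too small to be detected individually. The third is how much reading the log can improve the estimates of flows that can be detected.

## 10. REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. System Sci.*, 58, 1999.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.*, 68, 2004.

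[3] V. Braverman, J. Katzman, C. Seidell, and G. Vorsanger. An optimal algorithm for large frequency moments using $O(n^{1-2/k})$ bits. In *APPROX/RANDOM*, 2014.

[4] V. Braverman and R. Ostrovsky. Approximating large frequency moments with pick-and-drop sampling. In *APPROX/RANDOM*, 2013.

[5] A. Chakrabarti, S. Khot, and X. Sun. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. In *CCC*, 2003.

[6] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoret. Comput. Sci.*, 312, 2004.

[7] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Algorithms and estimators for accurate summarization of Internet traffic. In *IMC*, 2007.

[8] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Composable, scalable, and accurate weight summarization of unaggregated data sets. *PVLDB*, 2(1), 2009.

[9] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Stream sampling for variance-optimal estimation of subset sums. In *SODA*, 2009.

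[10] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 31, 2002.

[11] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85, 1998.

[12] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *SIGCOMM*, 2002.

[13] P. B. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *SIGMOD*, 1998.

[14] Z. Huang, Z. Xiong, X. Zhu, and Z. Wei. Simple and optimal algorithms for heavy hitters and frequency moments in distributed models. In *STOC*, 2025.

[15] Z. Huang, K. Yi, Y. Liu, and L. Chen. Optimal sampling algorithms for frequency estimation in distributed data. In *INFOCOM*, 2011.

[16] R. Jayaram, D. P. Woodruff, and S. Zhou. Streaming algorithms with few state changes. In *PODS*, 2024.

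[17] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX/RANDOM*, 2009.

[18] R. R. Kompella and C. Estan. The power of slicing in Internet flow measurement. In *IMC*, 2005.

[19] A. Kumar and J. Xu. Sketch guided sampling: Using on-line estimates of flow size for adaptive data collection. In *INFOCOM*, 2006.

[20] K. G. Larsen, J. Nelson, and H. L. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. In *STOC*, 2015.

[21] S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. In *FOCS*, 2023.

[22] D. Shah, S. Iyer, B. Prabhakar, and N. McKeown. Maintaining statistics counters in router line cards. *IEEE Micro*, 22(1), 2002.

[23] D. Ting. Data sketches for disaggregated subset sum and frequent item estimation. In *SIGMOD*, 2018.

[24] D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In *STOC*, 2012.
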